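\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Second-Moment Proof of the Pre-log 3/4 for \\ Wiener Phase Noise Channels with Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Ghozlan and Kramer on the discrete-time Wiener phase noise channel.
The linewidth is fixed and the oversampling factor scales as the square root of the signal-to-noise ratio (SNR).
The theorem states that independent inputs with uniform phase and shifted exponential energy then achieve, at high SNR, a rate of at least $\frac34\log\SNR$ minus a constant.
The proof estimates two quadratic functions of the input by two quadratic functions of the output, and one variance identity controls both errors.
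It needs no auxiliary channel, no special function, and no angle of a noisy sample.
\end{abstract}

\section{Introduction}
The phase of a free-running oscillator drifts, and a Wiener process is the usual model for this drift \cite{Demir}.
In the discrete-time model with one sample per symbol, the drift limits the capacity pre-log to 1/2 at high signal-to-noise ratio (SNR) \cite{Lapidoth}.
Ghozlan and Kramer \cite{GK14} proved that a pre-log of 3/4 is achievable when the oversampling factor scales as $\sqrt{\SNR}$, with 1/2 coming from the amplitude and 1/4 from the phase.
A matching upper bound is given in \cite{BKupper}.

The argument in \cite{GK14} uses two auxiliary channels.
The one for the amplitude is Gaussian with an input-dependent variance, and its analysis follows \cite{GK13}.
The one for the phase is a Tikhonov channel.
It requires a bound on a Bessel function and a bound on the mean cosine of the angle error, and the latter is stated without proof.
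A full account appears in \cite{GK17}.
Barletta and Kramer \cite{BKlower} extended the method to a model that includes filtering.
They obtain the cosine bound by integrating against the density of the angle of a constant plus Gaussian noise.
Barletta and Rini studied Gaussian inputs, without oversampling in \cite{BR17} and with oversampling in \cite{BR20}.
In \cite{BR17} they replace the auxiliary channels by the maximum-entropy property of the Gaussian distribution, but the angle of a noisy sample must still be controlled.

We show that this angle is not needed.
We estimate the two real numbers
\[
|X_k|^2 \quad\text{and}\quad \Re\{X_kX_{k-1}^*\}
\]
where $X_k$ is the $k$-th input symbol.
Given $X_{k-1}$, they determine $X_k$ up to a reflection, so they omit only one bit.
Both can be estimated from products of output samples, and the whole analysis of the additive noise reduces to the variance of one such product.
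Each number is of order $\SNR$, and the errors are of order $\SNR^{1/2}$ and $\SNR^{3/4}$, which accounts for the pre-logs 1/2 and 1/4.
We obtain the theorem of \cite{GK14} with the same input, the same oversampling factor and an explicit constant.

Several ingredients are borrowed.
The use of the received energy and of the two samples next to a symbol boundary comes from \cite{GK13,GK14}, and multiplying adjacent samples is classical differential detection.
The maximum-entropy step is standard, and \cite{BR17,BR20} are the closest work in this respect.
That square-law measurements can retain most of the phase information is familiar from direct detection \cite{MS,TK}.
Our contribution is to base the rate bound on the second quadratic function above, so that one calculation serves both amplitude and phase.
No result of these papers is used in the proof.

Section \ref{sec:model} recalls the channel, Section \ref{sec:bound} states and proves the theorem, and Section \ref{sec:conc} concludes.

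\section{Discrete-time Model}
\label{sec:model}
We write $j=\sqrt{-1}$ and $X^k=(X_1,\ldots,X_k)$.
The conjugate and real part of $z$ are $z^*$ and $\Re\{z\}$, the Kronecker delta is $\delta_{im}$, and differential entropy is $h(\cdot)$.
Logarithms are natural.

The channel is that of \cite{GK14}.
It produces $L$ samples from each of the symbols $X_1,\ldots,X_n$.
With $\Delta=1/L$, the samples are
\begin{align}
Y_i = X_{\lceil i/L\rceil}\,\Delta\, e^{j\Theta_i}+N_i, \qquad i=1,\ldots,nL
\label{eq:model}
\end{align}
where $\Theta_1$ is uniform on $[-\pi,\pi)$ and
\begin{align}
\Theta_{i+1}=\Theta_i+W_i .
\end{align}
The $W_i$ are independent and identically distributed (i.i.d.) real Gaussian variables with mean $0$ and variance $2\pi\beta\Delta$, where the linewidth $\beta>0$ is fixed.
The $N_i$ are i.i.d. circularly-symmetric complex Gaussian variables with variance $\sigma_N^2\Delta$.
The input, $\Theta_1$, $\{W_i\}$ and $\{N_i\}$ are mutually independent.
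The input must satisfy $\frac1n\sum_{k}\E[|X_k|^2]\le P$, and we set $\SNR=P/\sigma_N^2$.

\section{Lower Bound on Capacity}
\label{sec:bound}
Let $\Y^n$ collect all $nL$ samples.
The information rate of an input process is
\begin{align}
I(X;\Y)\equiv\liminf_{n\to\infty}\frac1n I(X^n;\Y^n).
\end{align}
The capacity $C(\SNR)$ is defined in the same way, with $I(X^n;\Y^n)$ replaced by its supremum under the power constraint.
We prove \cite[Theorem 1]{GK14} in the following form.

\begin{theorem}
\label{thm:main}
Consider the channel (\ref{eq:model}) with $L=\lceil\beta\sqrt{\SNR}\rceil$.
Let the $X_k$ be i.i.d., let $|X_k|^2-P/2$ be exponential with mean $P/2$, and let $\arg(X_k)$ be uniform on $[-\pi,\pi)$ and independent of $|X_k|$.
Then
\begin{align}
&\liminf_{\SNR\to\infty}\Big[I(X;\Y)-\frac34\log\SNR\Big]\nonumber\\
&\qquad\qquad\ge-\log\big(32\sqrt{\pi+\beta}\,\big).
\label{eq:main}
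\end{align}
\end{theorem}

This input has $\E[|X_k|^2]=P$, so the capacity pre-log is at least 3/4.

We now give the proof.
Rescale so that $\sigma_N^2=1$ and $P=\SNR$, and define
\begin{align}
A_k\equiv|X_k|^2,\qquad B_k\equiv\Re\{X_kX_{k-1}^*\}
\end{align}
where $k\ge2$ for $B_k$.
Since $A^n$ is a function of $X^n$, we have
\begin{align}
I(X^n;\Y^n)=I(A^n;\Y^n)+I(X^n;\Y^n|A^n).
\label{eq:split}
\end{align}

Both terms are bounded by one standard inequality.
Let $U$ be real, let $T$ be side information with $h(U|T)$ finite, and let $\hat U$ be a function of $\Y^n$ with $\E[(\hat U-U)^2]\le D$.
Then
\begin{align}
I(U;\Y^n|T)&=h(U|T)-h(U-\hat U|\Y^n,T)\nonumber\\
&\ge h(U|T)-\tfrac12\log(2\pi eD)
\label{eq:maxent}
\end{align}
because conditioning does not increase entropy, and a real variable with second moment at most $D$ has entropy at most $\frac12\log(2\pi eD)$ \cite[Ch.~8]{CT}.

The estimates are built from the scaled samples
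\begin{align}
R_i\equiv LY_i=S_i+Z_i,\qquad S_i\equiv X_{\lceil i/L\rceil}e^{j\Theta_i}
\end{align}
where $Z_i\equiv LN_i$ has variance $L$.
The noise in a product of two samples, equal or distinct, is
\begin{align}
M_{i,m}&\equiv R_iR_m^*-S_iS_m^*-L\delta_{im}\nonumber\\
&=S_iZ_m^*+Z_iS_m^*+(Z_iZ_m^*-L\delta_{im}).
\label{eq:M}
\end{align}
Condition on the inputs and the phase noise.
The three terms in (\ref{eq:M}) then have mean zero and variances $L|S_i|^2$, $L|S_m|^2$ and $L^2$; for $i=m$, the last value holds because $|Z_i|^2$ is exponential with mean $L$.
The terms are uncorrelated, since multiplying all noise samples by $j$ preserves their law and multiplies the terms by the distinct factors $-j$, $j$ and $1$.
Hence $M_{i,m}$ has conditional mean zero, and averaging gives
\begin{align}
\E[|M_{i,m}|^2]=L(2P+L)\quad\text{for all } i,m.
\label{eq:var}
\end{align}

For the amplitude term, we estimate $A_k$ by
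\begin{align}
\hat A_k\equiv\frac1L\sum_{i}\big(|R_i|^2-L\big)=A_k+\frac1L\sum_i M_{i,i}
\end{align}
where $i$ runs over the $L$ samples of symbol $k$.
The $M_{i,i}$ are conditionally independent with mean zero, so (\ref{eq:var}) gives
\begin{align}
\E[(\hat A_k-A_k)^2]=2P+L\equiv D_A.
\label{eq:DA}
\end{align}
The $A_k$ are i.i.d. shifted exponential variables, so $h(A_k|A^{k-1})=\log(eP/2)$.
The chain rule and (\ref{eq:maxent}) yield
\begin{align}
I(A^n;\Y^n)\ge n\Big[\log\frac{eP}{2}-\frac12\log(2\pi eD_A)\Big].
\label{eq:amp}
\end{align}

For the phase term, let $k\ge2$ and $m=(k-1)L$.
We estimate $B_k$ by $\hat B_k\equiv\Re\{R_{m+1}R_m^*\}$.
Since $S_{m+1}S_m^*=X_kX_{k-1}^*e^{jW_m}$, we have
\begin{align}
&\E[(\hat B_k-B_k)^2]\nonumber\\
&\quad\stackrel{(a)}{\le}\E\big[|X_kX_{k-1}^*(e^{jW_m}-1)+M_{m+1,m}|^2\big]\nonumber\\
&\quad\stackrel{(b)}{=}P^2\,\E\big[|e^{jW_m}-1|^2\big]+L(2P+L)\nonumber\\
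&\quad\stackrel{(c)}{\le}\frac{2\pi\beta P^2}{L}+L(2P+L)\equiv D_B .
\label{eq:DB}
\end{align}
Step $(a)$ uses $|\Re\{z\}|\le|z|$.
Step $(b)$ uses the zero conditional mean of $M_{m+1,m}$, the identity (\ref{eq:var}), and the independence of $X_k$, $X_{k-1}$ and $W_m$.
Step $(c)$ uses $|e^{jw}-1|\le|w|$.

Given $(A^n,X^{k-1})$, we have $B_k=\sqrt{A_kA_{k-1}}\cos\Psi$, where $\Psi$ is a uniform angle and the known factor $\sqrt{A_kA_{k-1}}$ is at least $P/2$.
The density of $\cos\Psi$ is $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$, so
\begin{align}
h(\cos\Psi)=\log\pi+\E[\log|\sin\Psi|]=\log\frac{\pi}{2}
\end{align}
by Euler's integral $\int_0^\pi\log\sin\psi\,d\psi=-\pi\log2$.
Thus $h(B_k|A^n,X^{k-1})\ge\log(\pi P/4)$, and this entropy is finite because $\E[B_k^2]\le P^2$.
It follows that
\begin{align}
&I(X^n;\Y^n|A^n)\stackrel{(a)}{\ge}\sum_{k=2}^n I(B_k;\Y^n|A^n,X^{k-1})\nonumber\\
&\qquad\stackrel{(b)}{\ge}(n-1)\Big[\log\frac{\pi P}{4}-\frac12\log(2\pi eD_B)\Big]
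\label{eq:phase}
\end{align}
where $(a)$ uses the chain rule and the fact that $B_k$ is a function of $X^k$, and $(b)$ is (\ref{eq:maxent}).

Inserting (\ref{eq:amp}) and (\ref{eq:phase}) into (\ref{eq:split}), we obtain, for every $P>0$ and every $L\ge1$,
\begin{align}
I(X;\Y)\ge\log\frac{P^2}{16\sqrt{D_AD_B}} .
\label{eq:finite}
\end{align}
If $L=\lceil\beta\sqrt P\rceil$ and $P\to\infty$, then
\begin{align}
\frac{D_A}{P}\to2,\qquad \frac{D_B}{P^{3/2}}\to2(\pi+\beta)
\label{eq:limits}
\end{align}
and (\ref{eq:main}) follows. This completes the proof. \hfill$\blacksquare$

\medskip
The separate pre-logs found in \cite{GK14} are also recovered: by (\ref{eq:limits}), the bounds (\ref{eq:amp}) and (\ref{eq:phase}) have pre-logs 1/2 and 1/4, and the second uses only the first and last sample of each symbol.
The overall constant is not weakened either.
The amplitude and phase constants stated in \cite{GK14} add up to $-6-\frac12\log(8\pi)-\log\beta-\pi/\beta$.
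This is smaller than the right side of (\ref{eq:main}) for every $\beta>0$, because $\log32<6$ and $\sqrt{\pi+\beta}\le\pi+\beta\le\beta e^{\pi/\beta}$.

Finally, we note that the same argument covers the model with filtering, for which the pre-log 3/4 is due to \cite{BKlower}.
There, $e^{j\Theta_i}$ in (\ref{eq:model}) is replaced by
\begin{align}
H_i\equiv\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}e^{j\Theta(t)}\,dt
\end{align}
where $\Theta(t)$ is a Wiener process, independent of the input and the additive noise, with $\E[(\Theta(t)-\Theta(s))^2]=2\pi\beta|t-s|$.
Since $|H_i|\le1$, (\ref{eq:var}) holds as an upper bound.
The product $H_iH_m^*$ is the average of $e^{j(\Theta(t)-\Theta(s))}$ over two sampling intervals, and for $|i-m|\le1$ the average of $|t-s|$ is at most $\Delta$.
Jensen's inequality therefore gives
\begin{align}
\E\big[|H_iH_m^*-1|^2\big]\le\frac{2\pi\beta}{L},\qquad|i-m|\le1 .
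\end{align}
The case $i=m+1$ shows that the bound $D_B$ in (\ref{eq:DB}) is unchanged.
The case $i=m$ shows that the i.i.d. variables $|H_i|^2$ have variance at most $2\pi\beta/L$ and a mean $\mu$ that tends to $1$ as $L\to\infty$.
Using $\E[A_k^2]=5P^2/4$, we get
\begin{align}
\E[(\hat A_k-\mu A_k)^2]\le\frac{5P^2}{4}\cdot\frac{2\pi\beta}{L^2}+D_A .
\end{align}
For $L=\lceil\beta\sqrt P\rceil$, the estimate $\hat A_k/\mu$ thus has mean-square error $O(P)$.
Hence Theorem \ref{thm:main} holds for this model too, with a different finite constant that depends only on $\beta$.

\section{Conclusion}
\label{sec:conc}
We gave a self-contained proof of the Ghozlan--Kramer rate $\frac34\log\SNR-O(1)$ for fixed linewidth $\beta$ and $L=\lceil\beta\sqrt{\SNR}\rceil$ samples per symbol.
Replacing the phase of a symbol by the real part of its product with the conjugate of the previous symbol makes both estimates quadratic.
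The theorem then follows from the variance identity (\ref{eq:var}), the entropies of the exponential and arcsine laws, and the maximum-entropy inequality.

\end{document}
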